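# The fraction of support vectors need not obey a law of large numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the data generating distribution alone says about the fraction of support vectors of support vector machines (SVMs) with the $\epsilon$-insensitive loss, $\epsilon>0$. An example with the Laplace kernel shows that the upper bound of Steinwart and Christmann for vanishing regularization can fail when the labels have atoms. For integrable labels, atomless inputs, and regularization parameters with $\lambda_n\to0$ and $n\lambda_n\to\infty$, we then give an explicit interval that replaces their bounds. Its upper end is valid for every kernel whose function space is dense in $L_1$, and so is its lower end unless the labels have two atoms at distance $2\epsilon$. Whenever the zero function is not optimal, the interval cannot be narrowed: there is one continuous kernel for which *every* probability measure on the interval is a subsequential limit law of the fraction. If in addition the optimal function is unique, a Baire-generic continuous kernel behaves in this way.

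## 1 Introduction

Let $X$ be a compact metric space and $H$ the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $X$. Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be drawn independently from a distribution $\mathrm P$ on $X\times\mathbb R$ with $\mathbb E|Y|<\infty$. We fix $\epsilon>0$ and put $L(y,t):=\max\{0,|y-t|-\epsilon\}$. Support vector regression [9] returns the minimizer $f_{D,\lambda}\in H$ of
$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)).$$
In terms of a rescaled dual solution $\alpha\in[-1,1]^n$, this function is
$$f_{D,\lambda}=\frac1{2\lambda n}\sum_{i=1}^n\alpha_ik(x_i,\cdot).\tag{1}$$
The samples with $\alpha_i\ne0$ are the support vectors. Given a sequence $(\lambda_n)$, we write $S_n:=\frac1n\#\{i:\alpha_i\ne0\}$ for their fraction at $\lambda=\lambda_n$.

For classification, the asymptotic study of this fraction began with [6]. For the hinge loss, [7] obtained twice the Bayes risk as a lower bound and showed that Gaussian kernels can attain it. Other losses are treated in [1]. For regression, Steinwart and Christmann [8] stated lower and upper bounds for general distributions and kernels. These agree if the conditional distributions have no atoms and the conditional risks have unique minimizers, but for counts, rounded measurements or noise-free labels they can be far apart. Campi and Garatti [3, 4] later showed, under non-degeneracy conditions, that the fraction is close to the probability that a new sample leaves the fitted tube. That probability depends on $D$, so their result leaves open whether $S_n$ converges and which limits are possible.

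We first show that the upper bound of [8] for $\lambda_n\to0$ is false in the stated generality. We then derive bounds that depend only on $\mathrm P$ and $\epsilon$. Our main result says that, for atomless inputs and a non-optimal zero function, every limit law between these bounds occurs.

## 2 Main results

We write $\mathcal R(f):=\mathbb E\,L(Y,f(X))$ and denote by $f_{\mathrm P,\lambda}$ the minimizer of $\lambda\|f\|_H^2+\mathcal R(f)$. The minimizers of the conditional risk $\mathcal C_x(\tau):=\int L(y,\tau)\,d\mathrm P(y|x)$ form a compact interval $\mathcal M^*(x)=[t_-(x),t_+(x)]$, whose midpoint we call $t(x)$. A function is *Bayes on $A\subset X$* if $f(x)\in\mathcal M^*(x)$ for $\mathrm P_X$-almost all $x\in A$. For $A=X$ we call it a *Bayes function*. A kernel is *admissible* if it is bounded and measurable, and $H$ is separable and dense in $L_1(\mathrm P_X)$.

To recall the bounds of [8], let $\tau_\lambda(x)$ be the point of $\mathcal M^*(x)$ nearest to $f_{\mathrm P,\lambda}(x)$, and put
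$$m_{\rm low}(\lambda):=\mathrm P(|Y-\tau_\lambda(X)|>\epsilon),\qquad m_{\rm up}(\lambda):=\mathrm P(|Y-\tau_\lambda(X)|\ge\epsilon).$$
Corollary 2.5 of [8], a consequence of Theorem 2.4 there, concerns admissible kernels bounded by 1 and sequences with $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. It asserts that $S_n$ lies asymptotically, in probability, between $\liminf m_{\rm low}(\lambda_n)$ and $\limsup m_{\rm up}(\lambda_n)$. Our first result contradicts both statements, however slowly $\lambda_n$ decreases.

**Theorem 2.1** *Let $X:=([0,1]\times\{0\})\cup\{(0,1),(0,-1)\}\subset\mathbb R^2$ and $k(x,x'):=e^{-\|x-x'\|}$. For every $q\in(0,1)$ and every positive sequence $\lambda_n\to0$ there is a distribution with bounded labels such that*
$$m_{\rm low}(\lambda)=m_{\rm up}(\lambda)=q/2\qquad\text{for all sufficiently small }\lambda,$$
*whereas the law of $S_n$ converges weakly to $\frac12\delta_{q/2}+\frac12\delta_{1-q/2}$.*

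The Laplace kernel is universal and hence admissible. For small $q$, the SVM in this example keeps almost no samples or almost all of them, each with probability about $1/2$. The gap in [8] lies in the last step of the proof of its Theorem 2.4, where a limit $\delta\searrow0$ would have to be uniform in $\lambda$. The results of [8] for fixed $\lambda$, and for singletons $\mathcal M^*(x)$, are not affected.

Let us now describe the correct bounds. Suppressing $x$, we put
$$l(\tau):=\mathrm P(Y<\tau-\epsilon\,|\,x),\qquad u(\tau):=\mathrm P(Y>\tau+\epsilon\,|\,x),$$
$$b(\tau):=\mathrm P(Y=\tau-\epsilon\,|\,x),\qquad a(\tau):=\mathrm P(Y=\tau+\epsilon\,|\,x).$$
Let $s_{\rm low}(x)$ and $s_{\rm up}(x)$ be the minimum and the maximum of
$$l(\tau)+u(\tau)+r\,a(\tau)+(1-r)\,b(\tau)\tag{2}$$
over all $\tau\in\mathbb R$ and $r\in[0,1]$ that satisfy
$$-(1-r)\,b(\tau)\le l(\tau)-u(\tau)\le r\,a(\tau).\tag{3}$$
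One may think of $r$ as the local frequency with which the decision function lies just below $\tau$ rather than just above it. Then (2) is the probability of leaving the tube, and (3) says that the positive and negative dual coefficients are able to cancel.

In the next lemma, $l,u,a,b$ without an argument are evaluated at $t(x)$, and $a_\pm,b_\pm$ at $t_\pm(x)$. With $0/0:=0$ we further define
$$\nu:=2\max\{l,u\},\qquad\theta:=(l-u)_+/a,\qquad\theta':=(u-l)_+/b.$$

**Lemma 2.2** *If $t_-=t_+$, then*
$$s_{\rm low}=\nu+(1-\theta-\theta')\min\{a,b\},\qquad s_{\rm up}=\nu+(1-\theta-\theta')\max\{a,b\}.$$
*If $t_-<t_+$, then $l(\tau)+u(\tau)=\nu-b_-\mathbf 1_{\{\tau=t_-\}}-a_+\mathbf 1_{\{\tau=t_+\}}$ for $\tau\in\mathcal M^*(x)$, and*
$$s_{\rm low}=\nu,\qquad s_{\rm up}=\nu+\max\{a_-\mathbf 1_{\{b_-=0\}},\;b_+\mathbf 1_{\{a_+=0\}}\}.$$

We write $\bar\nu$, $\bar s_{\rm low}$, $\bar s_{\rm up}$ for the integrals with respect to $\mathrm P_X$. For atomless conditional distributions the lemma gives $m_{\rm low}(\lambda)=m_{\rm up}(\lambda)=\bar\nu$ for all $\lambda$. This proves equation (7) of [8], which was left open there.

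From now on we make the following assumption.

**(A)** *$\mathrm P_X$ is atomless, $\lambda_n\to0$, and $n\lambda_n\to\infty$.*

For admissible kernels the dual solution is then almost surely unique, see Lemma 3.2. By a *limit law* we mean a weak limit of the laws of $S_n$ along a subsequence.

**Theorem 2.3** *Assume (A) and let $k$ be admissible. Then every limit law is supported in $[\bar\nu,\bar s_{\rm up}]$. If in addition*
$$\mathbb E\,\mathrm P_X\big(\{x:f_{D,\lambda_n}(x)=t(x)\}\big)\to0,\tag{4}$$
*then every limit law is supported in $[\bar s_{\rm low},\bar s_{\rm up}]$.*

For the converse, let $\mathcal K$ be the complete metric space of continuous kernels on $X$ with the supremum distance. For $\Phi:X\to\mathbb R^d$ let $V(\Phi)$ be the span of its components. We call $\Phi$ *deficient* if it is continuous and $V(\Phi)$ contains no Bayes function. Let $\mathcal K_{\mathrm P}\subset\mathcal K$ be the closure of the set of kernels $\langle\Phi(x),\Phi(x')\rangle$ with deficient $\Phi$. A set is *residual* if it contains a countable intersection of dense open sets.

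**Theorem 2.4** *Assume (A) and that $0$ is not a Bayes function. Then $0\in\mathcal K_{\mathrm P}$, and every kernel in a residual subset of $\mathcal K_{\mathrm P}$ is admissible and has as its limit laws exactly all probability measures on $[\bar s_{\rm low},\bar s_{\rm up}]$. In particular, some continuous admissible kernel bounded by 1 has this property. If the Bayes function is $\mathrm P_X$-almost surely unique, then $\mathcal K_{\mathrm P}=\mathcal K$.*

Thus the bounds are optimal for each such distribution separately. When the Bayes function is unique, the kernels in question come arbitrarily close to any given continuous kernel, for instance a Gaussian one.

**Corollary 2.5** *In the situation of Theorem 2.4, suppose that $\mathrm P(\cdot|x)$ almost surely has no two atoms at distance $2\epsilon$. For a given $\mathrm P$, this last condition excludes only countably many $\epsilon$. Then a probability measure is a limit law for some admissible kernel if and only if it is supported in $[\bar\nu,\bar s_{\rm up}]$. Moreover, $S_n$ converges in probability for every admissible kernel if and only if $\bar\nu=\bar s_{\rm up}$.*

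Let us illustrate these results by three examples.

- Let $Y\in\{-1,1\}$, $\epsilon<1$, and $\mathrm P(Y=1|x)\notin\{0,\frac12,1\}$, and let $R$ be the Bayes classification error. Then [8] gives the interval $[R,1]$. The exact interval is $[2R,1]$, and a generic continuous kernel produces every law on it.
- Let $Y=g(X)\pm\epsilon$ with a fair independent sign and $g\ne0$ in $L_1(\mathrm P_X)$. Then [8] gives $[0,1]$. However, no admissible kernel asymptotically exceeds $1/2$, and $S_n\to1/2$ in probability for a generic continuous kernel. So the upper bound of [8] can be loose even where it is valid.
- Let $Y=g(X)$ with $\mathrm P_X(|g|>\epsilon)>0$. Then the exact interval is $[0,1]$. Absence of noise therefore gives no kernel-independent guarantee of sparsity.

Finally, we note the limits of these results. The assumption on the zero function cannot be dropped, since $Y=0$ has $\bar s_{\rm up}=1$ but no support vectors. If there are atoms at distance $2\epsilon$ and the kernel violates (4), we prove only the lower bound $\bar\nu$ and do not claim that it is optimal. Theorem 2.4 also does not say where in the interval a particular smooth kernel lands.

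## 3 Proofs

A vector $\alpha$ is a dual solution if and only if, for the function $f$ given by (1), each $-\alpha_i$ is a subgradient of $L(y_i,\cdot)$ at $f(x_i)$. With $d_i:=y_i-f(x_i)$ this means
$$\alpha_i=\operatorname{sign}d_i\ \text{ if }|d_i|>\epsilon,\qquad\alpha_i\operatorname{sign}d_i\in[0,1]\ \text{ if }|d_i|=\epsilon,\qquad\alpha_i=0\ \text{ if }|d_i|<\epsilon.\tag{5}$$
These conditions are closed, which gives the following continuity property.

**(C)** *For fixed $D$ and $\lambda$, if the Gram matrices converge, then every accumulation point of dual solutions is a dual solution for the limit. In particular, $f_{D,\lambda}(x)$ is continuous in $k$.*

We abbreviate $f_n:=f_{D,\lambda_n}$ and write $o_{\mathrm P}(1)$ for terms that vanish in probability. Integrals over subsets of $X$ are taken with respect to $\mathrm P_X$. Since $\mathcal C_x(t_\pm)\le\mathcal C_x(0)$, we have $|t_\pm|\le2\,\mathbb E(|Y|\,|\,x)+\epsilon$, so $t_\pm$ are integrable.

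By (1) we have $\frac1n\sum_i\alpha_i\psi(x_i)=2\lambda_n\langle f_n,\psi\rangle_H$ for $\psi\in H$. Also $\lambda_n\|f_n\|_H^2\le\frac1n\sum_i|y_i|$. As $|\alpha_i|\le1$, it follows for $\lambda_n\to0$ that
$$\frac1n\sum_i\alpha_i\psi(x_i)=o_{\mathrm P}(1)\qquad\text{for every $\psi$ in the $L_1(\mathrm P_X)$-closure of }H,\tag{6}$$
uniformly over all dual solutions.

***Proof of Theorem 2.1:*** Write $p:=(0,1)$, $p':=(0,-1)$ and $I:=[0,1]\times\{0\}$. Put $\delta_n:=\lambda_n^{1/2}+n^{-1/4}$ and $w(s):=\min(\{1\}\cup\{1/n:\delta_n\ge s\})$, which is positive for $s>0$. Define
$$\omega(s):=\frac1{4\epsilon}\min\Big\{\int_0^sw(s')\,ds',\ \epsilon-s\Big\}\quad\text{for }s\in[0,\epsilon],$$
and $\omega:=0$ elsewhere. Then $\omega$ is $\frac1{4\epsilon}$-Lipschitz, positive on $(0,\epsilon)$, and $\sup_{s\le\delta_n}\omega(s)=o(1/n)$. Let $F$ be the uniform distribution function on $[1-2\epsilon,1+2\epsilon]$. Then $\tilde F(y):=F(y)+\omega(1-\epsilon-y)$ is also a continuous distribution function.

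Let $\mathrm P_X$ give mass $q/2$ to each of $p,p'$ and spread the rest uniformly over $I$. At $p$ let $Y$ have distribution function $F$, at $p'$ let $-Y$ have distribution function $\tilde F$, and on $I$ let $Y=\epsilon$. Thus $\mathcal M^*=[0,2\epsilon]$ on $I$.

*The reduced problem.* Omit the losses on $I$. The solution is then $f^0=\beta k(p,\cdot)+\beta'k(p',\cdot)$. With $v:=f^0(p)$, $v':=-f^0(p')$ and $\kappa:=e^{-2}$ we have $\|f^0\|_H^2=(v^2+2\kappa vv'+v'^2)/(1-\kappa^2)$ and
$$f^0(s,0)=B^0\varphi(s),\qquad B^0:=\frac{v-v'}{1+\kappa},\qquad\varphi(s):=e^{-\sqrt{1+s^2}}.$$
The derivatives of the risk with respect to $v$ and $v'$ are nondecreasing functions $g$ and $\tilde g$. On $[1-\epsilon,1+\epsilon]$ they are
$$g(v)=\frac{q(v-1)}{4\epsilon},\qquad\tilde g(v')=g(v')+\frac q2\,\omega(1-v').$$
Both vanish at 1 and have slope at least $q/(8\epsilon)$ on this interval. Hence $\mathcal M^*(p)=\{1\}$ and $\mathcal M^*(p')=\{-1\}$. The population solution satisfies
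$$g(v)+2\lambda\frac{v+\kappa v'}{1-\kappa^2}=0,\qquad\tilde g(v')+2\lambda\frac{v'+\kappa v}{1-\kappa^2}=0.\tag{7}$$
Comparison with the zero function shows that $v,v'$ are bounded, so $v,v'\to1$ as $\lambda\to0$. The second equation then gives $v'<1$. Subtracting the two equations yields
$$\Big(\frac q{4\epsilon}+\frac{2\lambda}{1+\kappa}\Big)(v-v')=\frac q2\,\omega(1-v')>0.$$
For small $\lambda$ we thus have $0<f^0<2\epsilon$ on $I$. So $f^0$ incurs no loss on $I$ and equals $f_{\mathrm P,\lambda}$. The set $I$ contributes nothing to $m_{\rm low}(\lambda)$ or $m_{\rm up}(\lambda)$, while $p$ and $p'$ contribute $q/4$ each.

The empirical reduced solution satisfies (7) up to $O(1/n)$, with empirical versions $g_n,\tilde g_n$ in place of $g,\tilde g$. By Donsker's theorem these are uniformly within $O_{\mathrm P}(n^{-1/2})$ of $g,\tilde g$. As before, it follows that $v-1$ and $v'-1$ are $O_{\mathrm P}(\lambda_n+n^{-1/2})=o_{\mathrm P}(\delta_n)$. Consequently,
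$$\Big(\frac q{4\epsilon}+\frac{2\lambda_n}{1+\kappa}\Big)(v-v')=(\tilde g_n-\tilde g)(v')-(g_n-g)(v)+O_{\mathrm P}(1/n).$$
Again by Donsker's theorem, $\sqrt n\,B^0$ converges to a non-degenerate centered normal law.

If $0<B^0<2\epsilon$, then $f_n=f^0$ and no sample in $I$ is a support vector.

*The case $B^0<0$.* On the horizontal axis the full solution has the form
$$f(s)=B\varphi(s)+\sum_i\beta_ie^{-|s-s_i|},$$
where the $s_i$ are the almost surely distinct inputs in $I$. By (5), $\beta_i>0$ implies $f(s_i)\le0$, and it produces a concave kink. Similarly, $\beta_i<0$ implies $f(s_i)\ge2\epsilon$ and produces a convex kink. Moreover, $f$ vanishes at $\pm\infty$. Away from the kinks,
$$f-f''=B(\varphi-\varphi'')=B\big((1+s^2)^{-1}+(1+s^2)^{-3/2}\big)\varphi.\tag{8}$$

Suppose that $B\ge0$. A negative minimum of $f$ cannot occur at a kink, and by (8) it cannot occur elsewhere. So $f\ge0$. No $\beta_i$ is then positive, because this would put a concave kink at a minimum. Hence $f_n$ satisfies the optimality conditions for the problem in which the loss on $I$ is replaced by $(f-2\epsilon)_+$. So does $f^0$, and therefore $f_n=f^0$. This is absurd, since $f^0<0$ on the axis.

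Thus $B<0$. A positive maximum is now impossible for the same reasons, so $f\le0$. If $\beta_i=0$, then (5) gives $f(s_i)=0$, which is a smooth maximum and contradicts (8). Hence all samples in $I$ are support vectors.

It remains to count the support vectors at $p$ and $p'$. Choose $f^*\in H$ equal to $1$ at $p$, to $-1$ at $p'$ and to $0$ on $I$, namely a multiple of $k(p,\cdot)-k(p',\cdot)$. The empirical loss of $f_n$ on $\{p,p'\}$ exceeds that of $f^*$ by at most $\lambda_n\|f^*\|_H^2$. By convexity and the law of large numbers, $f_n(p)\to1$ and $f_n(p')\to-1$ in probability. So the two points carry $(q/2+o_{\mathrm P}(1))n$ support vectors. ∎

***Proof of Lemma 2.2:*** The right and left derivatives of $\mathcal C_x$ at $\tau$ are $(l+b-u)(\tau)$ and $(l-u-a)(\tau)$. So (3) implies $\tau\in\mathcal M^*(x)$.

If $t_-=t_+$, then (3) is equivalent to $\theta\le r\le1-\theta'$. The formulas follow from $l+u+a\theta+b\theta'=\nu$.

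If $t_-<t_+$, then the nondecreasing function $l+b$ equals the nonincreasing function $u$ on $[t_-,t_+)$. Both are therefore equal to a constant $m$. At interior points this gives $a=b=0$ and $l=u=m=\nu/2$. At $t_-$ we have $u=m$ and $l=m-b_-$. If $b_->0$, then (3) forces $r=0$ and (2) equals $\nu$. If $b_-=0$, then $r$ is free and (2) equals $\nu+ra_-$. The endpoint $t_+$ is symmetric. ∎

The proof of Theorem 2.3 needs two lemmas. The first is the usual stability argument, see [2].

**Lemma 3.1** *Assume (A). For every bounded measurable kernel with separable RKHS we have $\mathbb E\,\mathcal R(f_n)\to\inf_H\mathcal R$. If $k$ is admissible, then $\operatorname{dist}(f_n(x),\mathcal M^*(x))\to0$ in probability, both for an independent $x\sim\mathrm P_X$ and for $x=x_1$.*

***Proof:*** Let $f_n'$ be obtained by replacing $(x_1,y_1)$ with an independent copy. Expand $2\lambda_nn\|f_n-f_n'\|_H^2$ by (1). The terms $(\alpha_i-\alpha_i')(f_n-f_n')(x_i)$, $i\ge2$, are nonpositive by monotonicity of subgradients. Hence this quantity is at most $2\|f_n-f_n'\|_\infty$, and so
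$$\|f_n-f_n'\|_\infty\le\sup_xk(x,x)/(n\lambda_n)\to0.$$
It follows that $\mathbb E\,\mathcal R(f_n)\le\mathbb E\,L(y_1,f_n(x_1))+o(1)\le\lambda_n\|f\|_H^2+\mathcal R(f)+o(1)$ for each $f\in H$.

For admissible $k$, $\inf_H\mathcal R$ is the Bayes risk. By convexity, the excess conditional risk at distance at least $\delta$ from $\mathcal M^*(x)$ is bounded below by a positive function of $x$. This proves the claim for independent $x$. For $x=x_1$, apply it to $f_n'$. ∎

The second lemma is a weighted form of the relation between risk and complexity in [3, 4]. Its proof uses the change of measure for Poisson stopping sets, see [10, 5]. We write $O(f):=\{(x,y):|y-f(x)|>\epsilon\}$.

**Lemma 3.2** *Let $\mathrm P_X$ be atomless and $k$ admissible. Then the dual solution is almost surely unique. For all measurable $w:X\times\mathbb R\to[-1,1]$, $\lambda>0$ and $\rho\in(0,2]$,*
$$\mathrm P^n\Big(\Big|\frac1n\sum_{\alpha_i\ne0}w(x_i,y_i)-\int_{O(f_{D,\lambda})}w\,d\mathrm P\Big|\ge\rho\Big)\le6\sqrt n\,e^{-n\rho^2/4}.$$

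***Proof:*** Suppose that $k(x,\cdot)$ lies in a fixed finite-dimensional space for all $x$ in a set $W$ of positive measure. Then $H|_W$ is finite-dimensional and cannot be dense in $L_1(W)$. By induction on the sample size, Gram matrices are therefore almost surely nonsingular, which gives uniqueness.

Keep the factor $1/(2\lambda n)$ in (1) fixed, and use it to define a solution $f_S$ and its support vectors $SV(S)$ for samples $S$ of any size. By (5) and uniqueness, a subsample $S$ of $D$ equals $SV(D)$ if and only if $SV(S)=S$ and no other point of $D$ lies in $O(f_S)$. Let $D$ be a Poisson sample with finite intensity $Q\ll\mathrm P$. Summing over the number of remaining points gives, for $\Psi\ge0$,
$$\mathbb E\,\Psi(SV(D))=\sum_{j\ge0}\frac1{j!}\int\mathbf 1_{\{SV(S)=S\}}\Psi(S)\,e^{-Q(O(f_S))}\,dQ^j(S).$$
Take $Q=n\mathrm P$, $g=\pm\rho w/2$ and
$$\Psi(S):=\exp\Big(\sum_{z\in S}g(z)-n\int_{O(f_S)}(e^g-1)\,d\mathrm P\Big).$$
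The right-hand side is then the same as for $Q=ne^g\mathrm P$ and $\Psi=1$, so it equals 1. The Poisson sample has size $n$ with probability at least $1/(3\sqrt n)$. Hence $\mathbb E_{\mathrm P^n}\Psi(SV(D))\le3\sqrt n$. Markov's inequality and $e^g-1\le g+\rho^2/4$ finish the proof. ∎

Theorem 2.3 is the case $W=X$ of the following statement. Here $N_W$ is the number of support vectors with $x_i\in W$.

**Proposition 3.3** *Assume (A), and let $k$ be admissible and $W\subset X$ measurable. Then*
$$\max\Big\{\int_W\nu,\ \int_Ws_{\rm low}-\mathrm P_X(f_n=t)\Big\}-o_{\mathrm P}(1)\le\frac{N_W}n\le\int_Ws_{\rm up}+o_{\mathrm P}(1).$$

***Proof:*** We treat $W\subset\{t_-=t_+\}$ and $W\subset\{t_-<t_+\}$ separately. The term $\mathrm P_X(f_n=t)$ will arise only in the first case.

*Case 1.* Put $r_n:=\mathbf 1_{\{f_n<t\}}$ and $r_n':=\mathbf 1_{\{f_n>t\}}$. Lemmas 3.1 and 3.2 give
$$\frac{N_W}n=\int_W(l+u+ar_n+br_n')+o_{\mathrm P}(1)=\int_W\big(\nu+a(r_n-\theta)+b(r_n'-\theta')\big)+o_{\mathrm P}(1).\tag{9}$$
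By (5), Lemma 3.1 and exchangeability, all but $o_{\mathrm P}(n)$ of the samples with $x_i\in W$ satisfy
$$\alpha_i\le\mathbf 1_{\{y_i>t(x_i)+\epsilon\}}-\mathbf 1_{\{y_i<t(x_i)-\epsilon\}}+\mathbf 1_{\{y_i=t(x_i)+\epsilon,\ \alpha_i\ne0\}}.$$
For bounded measurable $m\ge0$, (6) and Lemma 3.2 thus yield $\int_Wm\,(u-l+ar_n)\ge-o_{\mathrm P}(1)$. Apply this to $m\mathbf 1_{\{\theta>0,\,a>\delta\}}/a$ and let $\delta\to0$. Together with the symmetric argument, we obtain
$$\int_Wm(r_n-\theta)\ge-o_{\mathrm P}(1),\qquad\int_Wm(r_n'-\theta')\ge-o_{\mathrm P}(1).$$
Up to $o_{\mathrm P}(1)$, replacing both $a$ and $b$ in the last integral of (9) by $\max\{a,b\}$ therefore increases it. Replacing both by $\min\{a,b\}$ or by $0$ decreases it. Since $r_n+r_n'=1-\mathbf 1_{\{f_n=t\}}$, Lemma 2.2 gives the claim.

*Case 2.* Lemmas 2.2, 3.1 and 3.2 give
$$\frac{N_W}n=\int_W\big(\nu+a_-\mathbf 1_{\{f_n<t_-\}}-b_-\mathbf 1_{\{f_n\le t_-\}}+b_+\mathbf 1_{\{f_n>t_+\}}-a_+\mathbf 1_{\{f_n\ge t_+\}}\big)+o_{\mathrm P}(1).$$
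By symmetry, it suffices to show that $\mathrm P_X(W\cap\{b_->0,\ f_n\le t_-\})=o_{\mathrm P}(1)$.

Let $\alpha_i^0$ equal $\operatorname{sign}(y_i-t(x_i))$ outside the tube around $t$, $\theta(x_i)$ on its upper boundary, $-\theta'(x_i)$ on its lower boundary, and $0$ inside. Then $\mathbb E(\alpha_i^0|x_i)=0$, and $-\alpha_i^0$ is a subgradient of $L(y_i,\cdot)$ at $t(x_i)$. The terms $(\alpha_i-\alpha_i^0)(t-f_n)(x_i)$ are therefore nonnegative. Their average equals
$$\frac1n\sum_i\alpha_it(x_i)-2\lambda_n\|f_n\|_H^2-\frac1n\sum_i\alpha_i^0t(x_i)+\Big\langle f_n,\frac1n\sum_i\alpha_i^0k(x_i,\cdot)\Big\rangle_H.$$
The first term vanishes in probability by (6) and the third by the law of large numbers. The last is $O_{\mathrm P}((n\lambda_n)^{-1/2})$. So the average is $o_{\mathrm P}(1)$.

A sample with $y_i=t_-(x_i)-\epsilon$ and $\alpha_i=0$ contributes at least $(t-t_-)(x_i)$. Applying Lemma 3.2 and the law of large numbers to $w=\min\{1,t-t_-\}\mathbf 1_{\{y=t_--\epsilon\}}$, we get
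$$\int_W\min\{1,t-t_-\}\,b_-\,\mathbf 1_{\{t_--2\epsilon\le f_n\le t_-\}}=o_{\mathrm P}(1).$$
Since $\mathrm P_X(f_n<t_--2\epsilon)=o_{\mathrm P}(1)$ by Lemma 3.1, the claim follows. ∎

We turn to Theorem 2.4 and keep its assumptions. The next lemma lets us work with measurable feature maps. We regard $\mathbb R^d$ as a subspace of $\mathbb R^m$ for $m\ge d$, and write $\|\Phi\|_\infty:=\sup_x\|\Phi(x)\|_2$.

**Lemma 3.4** *Let $\Phi_0:X\to\mathbb R^d$ be deficient and $\rho>0$.*

*(i) There is a compact $A_0$ with $\mathrm P_X(A_0)<\rho$ on which no element of $V(\Phi_0)$ is Bayes.*

*(ii) If $\Phi:X\to\mathbb R^m$ is measurable and $\|\Phi-\Phi_0\|_\infty\le\delta$, then there is a deficient $\Phi'$ with $\|\Phi'-\Phi_0\|_\infty\le\delta$ and $\mathrm P_X(\Phi'\ne\Phi)<2\rho$.*

***Proof:*** (i) Cover $X$, up to a null set, by compact sets $A_1,A_2,\dots$ of measure less than $\rho/(d+1)$. View $V(\Phi_0)$ as a subspace of $L_1(\mathrm P_X)$, and let $K_j$ consist of its elements that are Bayes on $A_j$. The $K_j$ are closed and convex, and their intersection is empty.

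For large $j$, the $L_1$-norm over $A_1\cup\dots\cup A_j$ is a norm on this finite-dimensional space. As $t_\pm$ are integrable, $K_1\cap\dots\cap K_j$ is then compact. So finitely many $K_j$ have empty intersection, and by Helly's theorem $d+1$ of them suffice. Let $A_0$ be the union of the corresponding $A_j$.

(ii) By Lusin's theorem, $\Phi$ is continuous on a compact set $K\subset X\setminus A_0$ with $\mathrm P_X(K)>1-2\rho$. Extend the map that equals $\Phi-\Phi_0$ on $K$ and $0$ on $A_0$ by Tietze's theorem. Project its values onto the ball of radius $\delta$ and add $\Phi_0$. The result is deficient because it equals $\Phi_0$ on $A_0$. ∎

The following construction is the core of the proof. Let $G:=\{s_{\rm low}<s_{\rm up}\}$ and $\Delta:=\bar s_{\rm up}-\bar s_{\rm low}$. We write $W_1$ for the Wasserstein distance, that is, the $L_1$-distance between distribution functions.

**Proposition 3.5** *Let $\Phi_0$ be deficient, $\mu$ a probability measure on $[0,\Delta]$, and $\delta,\rho,n_0>0$. Then there are $n\ge n_0$, a measurable $\Phi:X\to\mathbb R^m$ with $\|\Phi-\Phi_0\|_\infty\le\delta$, and a statistic $T(D)\in[0,\Delta]$ with $W_1(\operatorname{law}T,\mu)\le\rho$, such that the following holds with probability at least $1-\rho$. For all Gram matrices in some neighborhood of that of $\Phi$, and all their dual solutions at $\lambda_n$,*
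$$\Big|\frac{N_G}n-\int_Gs_{\rm low}-T\Big|\le\rho.$$

The idea is to cut $G$ into blocks and to balance each block so finely that the sign of one small perturbation switches it between $s_{\rm low}$ and $s_{\rm up}$. All these signs are then read off a single random variable.

***Proof:*** We may assume $\mathrm P_X(G)>0$. Put $\eta:=\rho/8$.

*Step 1: Blocks.* By Lemma 2.2 and its proof, we can choose $\tau(x)\in\mathcal M^*(x)$ and $\sigma(x)\in\{\pm1\}$ measurably on $G$ with the following property. If $\sigma=1$, and $l,u,a,b$ are now evaluated at $\tau$, then $0\le l-u<a$. Moreover, with $\theta:=(l-u)/a$, the numbers
$$s':=l+u+a,\qquad s'':=l+u+\theta a+(1-\theta)b$$
are $s_{\rm low}$ and $s_{\rm up}$ in some order. If $\sigma=-1$, the same holds after reversing the signs of $y$ and $\tau$. We carry out all arguments within a block for $\sigma=1$. For $\sigma=-1$ they apply to $-y$, $-\tau$, $-f$ and $-\alpha$ on that block.

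Take $A_0$ from Lemma 3.4 with $\mathrm P_X(A_0)<\eta$. Choose disjoint sets $B_1,\dots,B_J\subset G\setminus A_0$ with measures in $(0,\eta)$ that cover $G$ up to measure $2\eta$. We require that on each $B_j$:

- $\sigma$ is a constant $\sigma_j$, and $\operatorname{sign}(s'-s'')$ is a constant $\iota_j$;
- $\tau=\tau_jc$ for a constant $\tau_j$ and a measurable function $c$ with values in $[\frac12,2]$;
- $\|\Phi_0-c\,v_j\|_2\le\delta/4$ for some $v_j\in\mathbb R^d$.

To achieve this, take $c=1$ on $\{\tau=0\}$. Elsewhere, partition according to the sign of $\tau$ and short intervals for $\log|\tau|$. Then refine so that $\Phi_0$ is almost constant on each piece, and keep finitely many pieces. Let $A:=X\setminus\bigcup_jB_j$, so that $A\supset A_0$.

Lyapunov's convexity theorem gives $E_j\subset B_j$ with $\int_{E_j}\psi=\int_{B_j}\theta\psi$ for $\psi\in\{a,b,ca\}$. In particular,
$$e_j:=\int_{E_j}ca=\int_{B_j}c\,(l-u).$$
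If $e_j=0$, we take $E_j=\emptyset$. Since $\theta<1$, there is $E_j'\subset B_j\setminus E_j$ with $\mathrm P_X(E_j')<\eta/J$ and $e_j':=\int_{E_j'}ca>0$. We can also arrange that $e_j'<e_j$ if $E_j\ne\emptyset$. Let $F_j:=B_j\setminus(E_j\cup E_j')$.

A sample in $B_j$ is called an *upper* or *lower boundary sample* if $y_i=\tau(x_i)+\epsilon$ or $y_i=\tau(x_i)-\epsilon$, respectively. It is an *outlier* if $|y_i-\tau(x_i)|>\epsilon$. For $C\subset B_j$ define
$$\Lambda_j:=\frac1n\sum_{x_i\in B_j}c(x_i)\alpha_i,$$
$$\ell_j(C):=\frac1n\sum_{x_i\in B_j}c(x_i)\Big(\mathbf 1_{\{y_i>\tau(x_i)+\epsilon\}}-\mathbf 1_{\{y_i<\tau(x_i)-\epsilon\}}+\mathbf 1_{\{y_i=\tau(x_i)+\epsilon,\ x_i\in C\}}\Big).$$
The law of large numbers gives $\ell_j(C)\to\int_Cca-e_j$.

*Step 2: Forcing the solution to equal $\tau$.* Let $\mathcal E(f):=\int_A(\mathcal C_x(f(x))-\min\mathcal C_x)$. This functional is continuous and coercive on $L_1(A)$. It therefore attains its minimum over $V(\Phi_0)$, and this minimum, say $4e_0$, is positive. By truncating $t$ we find a bounded $h$ that vanishes off $A$ and satisfies $\mathcal E(h)\le e_0$. For small $\pi,\delta_1>0$ put
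$$\psi_j:=c\mathbf 1_{B_j}-\pi\sigma_jh,\qquad\Phi_1:=\Big(\Phi_0\mathbf 1_A+\sum_jv_j\psi_j,\ \ \delta_1\Phi_0\mathbf 1_A,\ \ \delta_1\psi_1,\dots,\delta_1\psi_J\Big).$$
Then $\|\Phi_1-\Phi_0\|_\infty\le\delta/2$, and $V(\Phi_1)$ is spanned by the $\psi_j$ and by $\mathbf 1_AV(\Phi_0)$. Write the solution for this kernel as $f_n=\phi_n\mathbf 1_A+\sum_jg_j\psi_j$ with $\phi_n\in V(\Phi_0)$.

By Lemma 3.1, with probability tending to 1 we have $\mathcal R(f_n)\le\mathcal R(0)+1$. Then $\|f_n\|_{L_1}\le M:=2\mathbb E|Y|+\epsilon+1$, and hence $|g_j|\le2M/\mathrm P_X(B_j)$. These bounds do not depend on $\pi$. On $A$ we have $f_n=\phi_n-\vartheta_nh$ with $\vartheta_n:=\pi\sum_j\sigma_jg_j$. Fix $\pi$ so small that these bounds imply
$$|\vartheta_n|\le\min\{\tfrac12,\ e_0/\|h\|_\infty\},\qquad\text{and that}\qquad\pi\|h\|_\infty<\min_je_j'.$$
Then $\mathcal E(f_n)\ge3e_0$.

Put $Z:=\frac1n\sum_i\alpha_ih(x_i)$. Both $f_n$ and $\phi_n\mathbf 1_A$ range over a bounded subset of a finite-dimensional subspace of $L_1$. On such a set, (6) and the law of large numbers hold uniformly. The subgradient inequality thus gives
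$$(1+\vartheta_n)Z=\frac1n\sum_{x_i\in A}\alpha_i(h-f_n)(x_i)+o_{\mathrm P}(1)\ge\mathcal E(f_n)-\mathcal E(h)-o_{\mathrm P}(1)\ge2e_0-o_{\mathrm P}(1).$$
So $e_0\le Z\le\|h\|_\infty$ with probability tending to 1. Applying (6) to $\psi_j$ gives $\Lambda_j=\pi Z+o_{\mathrm P}(1)$. With probability tending to 1, every dual solution therefore satisfies, for all $j$,
$$Z>0,\qquad\ell_j(E_j)<\Lambda_j<\ell_j(E_j\cup E_j'),\qquad\ell_j(E_j')<\Lambda_j\ \text{ if }E_j\ne\emptyset.\tag{10}$$

These inequalities force $f_n=\tau$ on $B_j$, where $f_n=g_jc$. Indeed, by (5), $g_j>\tau_j$ would imply $\Lambda_j\le\ell_j(\emptyset)$, and $g_j<\tau_j$ would imply $\Lambda_j\ge\ell_j(B_j)$.

Among the samples in $E_j\cup F_j$, let $n_j'$ count the outliers and the upper boundary samples. Let $n_j''$ count the outliers, the upper boundary samples in $E_j$, and the lower boundary samples in $F_j$. By the choice of $E_j$, we can now *fix* $n\ge n_0$ and an event $\Omega_1$ of probability at least $1-\eta$ on which:

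- (10) holds for all dual solutions;
- $|n_j'/n-\int_{B_j}s'|\le2\eta/J$ and $|n_j''/n-\int_{B_j}s''|\le2\eta/J$ for all $j$;
- at most $4\eta n$ samples lie in $G\setminus\bigcup_j(E_j\cup F_j)$.

*Step 3: A source of randomness.* Partition $X$ into $N$ cells so finely that $2n$ independent inputs fall into distinct cells with probability at least $1-\eta^2$. Let $\chi:X\to\mathbb R^N$ be the vector of cell indicators, and put $\Phi_2:=(\Phi_1,\delta_2\chi\mathbf 1_A)$.

By (C), for a sufficiently small $\delta_2\le\delta/4$ there is an event $\Omega_2\subset\Omega_1$ of probability at least $1-3\eta$ with two properties. The inputs lie in distinct cells, and all dual solutions for $\Phi_2$ satisfy (10). The solution is still a multiple of $c$ on each $B_j$, so it still equals $\tau$ there. The vector $\sum_i\alpha_i\Phi_2(x_i)$ is unique, and hence so are the $\alpha_i$ with $x_i\in A$. They do not all vanish, since $Z>0$.

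For $w\in\mathbb R^N$ put $h':=\langle w,\chi\rangle\mathbf 1_A$ and
$$U(D):=\frac{\sum_i\alpha_ih'(x_i)}{\sum_i\alpha_ih(x_i)}\quad\text{on }\Omega_2,\qquad U:=0\quad\text{elsewhere}.$$
If $D,D'\in\Omega_2$ occupy $2n$ distinct cells, then $U(D)=U(D')$ is a nontrivial linear equation for $w$. By Fubini's theorem, we can fix $w$ such that two independent samples both lie in $\Omega_2$ and satisfy $U(D)=U(D')$ with probability at most $\eta^2$. Every atom of $U$ then has mass at most $4\eta$.

Let $\Delta_j:=\int_{B_j}(s_{\rm up}-s_{\rm low})$. Choose $z_1\le\dots\le z_J$, none of them an atom of $U$, with
$$\big|\mathrm P^n(U>z_j)-\mu\big((\Delta_1+\dots+\Delta_j,\infty)\big)\big|\le5\eta.$$
Define $T:=\sum_j\Delta_j\mathbf 1_{\{U>z_j\}}$. We have $\Delta_j\le\eta$ and $\Delta-\sum_j\Delta_j\le2\eta$. Integrating the difference of the distribution functions therefore gives $W_1(\operatorname{law}T,\mu)\le5\eta+\eta+2\eta=\rho$.

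*Step 4: Switching the blocks.* For $\gamma>0$, obtain $\Phi^\gamma$ by appending to $\Phi_2$ the components $\gamma^2\chi$ and, for each $j$, the two components
$$\gamma h-\gamma^2\sigma_jc\mathbf 1_{E_j},\qquad\gamma(h'-z_jh)+\gamma^2\sigma_j\iota_jc\mathbf 1_{E_j'}.$$
Fix $D\in\Omega_2$ with $U\notin\{z_1,\dots,z_J\}$. The Gram matrix of $\Phi^\gamma$ is nonsingular, so the dual solution is unique. Let $f$ be the corresponding decision function.

As $\gamma\to0$, property (C) shows that the coefficients on $A$ converge to those for $\Phi_2$, that $f(x_i)\to\tau(x_i)$ on the blocks, and that (10) eventually holds. For $x_i\in B_j$, formula (1) gives
$$f(x_i)-\tau(x_i)=c(x_i)\varrho_i+\frac{\gamma^4\alpha_i}{2\lambda_nn}.\tag{11}$$
Here $\varrho_i$ takes constant values $\varrho_F,\varrho_E,\varrho_{E'}$ on $F_j,E_j,E_j'$, and
$$\varrho_E=\varrho_F-\gamma^3(\xi+o(1)),\qquad\varrho_{E'}=\varrho_F+\gamma^3\big(\iota_j(U-z_j)\xi+o(1)\big),$$
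where $\xi:=Z/(2\lambda_n)>0$ is computed from $\Phi_2$.

For small $\gamma$, all samples in $B_j$ other than the boundary samples lie strictly outside or strictly inside the tube, as they do for $\tau$. By (5) and (11), an upper boundary sample has $\alpha_i>0$ if $\varrho_i<0$, and $\alpha_i=0$ otherwise. It has $\alpha_i=1$ if $\varrho_i<-\gamma^4/(\lambda_nn)$. A lower boundary sample has $\alpha_i<0$ if $\varrho_i>0$, and $\alpha_i=0$ otherwise.

Suppose first that $\iota_j(U-z_j)>0$. If $\varrho_F\ge0$, then also $\varrho_{E'}\ge0$. This gives $\Lambda_j\le\ell_j(E_j)$, contrary to (10). So $\varrho_E<\varrho_F<0$, and $E_j\cup F_j$ contains exactly $n_j'$ support vectors.

Suppose next that $\iota_j(U-z_j)<0$. If $\varrho_F\le0$, then all lower boundary samples have $\alpha_i=0$, and all upper ones in $E_j\cup E_j'$ have $\alpha_i=1$. This gives $\Lambda_j\ge\ell_j(E_j\cup E_j')$, contrary to (10). So $\varrho_F>0$. If $E_j\ne\emptyset$, then $\varrho_E<0$, since otherwise $\Lambda_j\le\ell_j(E_j')$. Hence $E_j\cup F_j$ contains exactly $n_j''$ support vectors.

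By the definition of $\iota_j$, the count divided by $n$ is within $2\eta/J$ of $\int_{B_j}s_{\rm low}+\Delta_j\mathbf 1_{\{U>z_j\}}$ in both cases. Moreover, each sample in $E_j\cup F_j$ either has $\alpha_i\ne0$ or lies strictly inside the tube. By (C), the counts are therefore the same for all nearby Gram matrices. The total error is at most $2\eta+4\eta+2\eta=\rho$.

Finally, fix $\gamma$ so small that all this holds with probability at least $1-4\eta$ and that $\|\Phi^\gamma-\Phi_0\|_\infty\le\delta$. Then $\Phi:=\Phi^\gamma$ is as required. ∎

***Proof of Theorem 2.4:*** The zero map is deficient, so $0\in\mathcal K_{\mathrm P}$. We show that three properties are residual in the complete space $\mathcal K_{\mathrm P}$. For density it suffices each time to perturb a deficient $\Phi_0:X\to\mathbb R^d$ by at most a given $\delta$.

*Admissibility.* Fix a bounded measurable $g\ne0$ and $\rho>0$. Consider the kernels for which some finite combination $\sum_i\beta_ik(x_i,\cdot)$ has $L_1$-distance less than $\rho$ from $g$. This set is open. To see that it is dense, append the component $\delta g/\|g\|_\infty$ to $\Phi_0$ and apply Lemma 3.4(ii). The rescaled last component is then bounded by $\|g\|_\infty$ and equals $g$ off an arbitrarily small set. Now intersect over a countable $L_1$-dense family of $g$ and rational $\rho$.

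*Condition (4).* Let $p_n(k)$ be the expectation in (4). By (C) and Fatou's lemma, it is upper semicontinuous in $k$. Hence the set
$$\{k\in\mathcal K_{\mathrm P}:p_n(k)<\mathrm P(|Y|\le\epsilon)^n+1/n\}$$
is open. For density, partition $X$ into finitely many cells of very small measure. On each cell, add to $\Phi_0$ an independent vector that is uniform in the $\delta$-ball of $\mathbb R^m$, where $m\ge\max\{d,n\}$.

Suppose that $x_1,\dots,x_n,x$ lie in distinct cells and that some $|y_i|>\epsilon$. Then $\alpha\ne0$ by (5), and the $\Phi(x_i)$ are almost surely linearly independent. So $\sum_i\alpha_i\Phi(x_i)$ is nonzero and independent of $\Phi(x)$, and $f_n(x)\ne t(x)$ almost surely. Fubini's theorem gives a suitable realization of the perturbation, and Lemma 3.4(ii) makes it deficient. Since $0$ is not a Bayes function, $\mathrm P(|Y|\le\epsilon)<1$. Intersecting over $n$ thus gives (4).

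*Limit laws.* Fix a probability measure $\mu$ on $[0,\Delta]$ and $\rho>0$. Apply Proposition 3.5 with $n_0=1/\rho$. By Lemma 3.4(ii), replace $\Phi$ by a deficient $\Phi'$ that agrees with it on the whole sample with probability at least $1-\rho$. At the cost of another event of probability $\rho$, the neighborhood in Proposition 3.5 can be given a deterministic radius. So for all kernels near that of $\Phi'$, the law of $N_G/n-\int_Gs_{\rm low}$ is within $W_1$-distance $8\rho$ of $\mu$. The kernels for which this holds for some $n\ge1/\rho$ therefore contain a dense open set. Intersect over rational $\rho$ and a countable dense family of $\mu$.

Now let $k$ have all three properties. Proposition 3.3 gives $N_{X\setminus G}/n\to\int_{X\setminus G}s_{\rm low}$ in probability. Hence each $\mu$ in our family, shifted by $\bar s_{\rm low}$, is a limit law. The set of limit laws is closed, so it contains all probability measures on $[\bar s_{\rm low},\bar s_{\rm up}]$. By Theorem 2.3 it contains no others. By Baire's theorem such kernels are dense in $\mathcal K_{\mathrm P}$, so some of them are bounded by 1.

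Finally, suppose that $t$ is the unique Bayes function. Continuous kernels of finite rank are dense in $\mathcal K$, since the canonical feature map has compact range and can be projected onto the span of a fine net. The continuous functions whose classes lie in a given finite-dimensional subspace of $L_1(\mathrm P_X)$ form a proper subspace of $C(X)$, which has empty interior. We can therefore perturb the components of a continuous $\Phi:X\to\mathbb R^d$ one at a time, by arbitrarily little, until they are linearly independent in $L_1(\mathrm P_X)$ together with $t\ne0$. The resulting map is deficient, and so $\mathcal K_{\mathrm P}=\mathcal K$. ∎

***Proof of Corollary 2.5:*** The assumption gives $\min\{a,b\}=0$ almost surely, so $\bar s_{\rm low}=\bar\nu$ by Lemma 2.2. Both equivalences now follow from Theorems 2.3 and 2.4. If the assumption fails, then $2\epsilon$ is an atom of the law of $|Y-Y'|$, where $Y,Y'$ are conditionally independent labels of the same input. This law has at most countably many atoms. ∎
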